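# Continuously differentiable converse Lyapunov theorem for input-to-state stability of evolution equations in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semilinear evolution equations in a separable Banach space $X$, with an $\infty$-admissible input operator and a nonlinearity that is Lipschitz in the state on bounded sets. We impose a relaxation condition, which holds if the input operator is bounded, if the semigroup is analytic, or if the nonlinearity is affine in the input. We prove that such a system has a coercive, continuously Fréchet differentiable ISS Lyapunov function if and only if it is input-to-state stable (ISS), $X^*$ is separable, and the adjoint semigroup is strongly continuous. In a separable reflexive space the last two conditions always hold, so that ISS alone suffices.

## 1. Introduction

Input-to-state stability (ISS) [Son89] combines internal stability and robustness to disturbances in a single estimate. It is now a standard tool for partial differential equations and other infinite-dimensional systems [MiP20], where it is usually verified by means of a Lyapunov function.

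**Lyapunov methods.** Computations with a Lyapunov function rely on its gradient, so one would like the function to be differentiable. Quadratic functions are the obvious candidates. However, even a linear analytic ISS system in a Hilbert space may have no coercive quadratic ISS Lyapunov function [MiS26]. One way around this is to give up coercivity [JMPW20]. Here we keep coercivity and ask when differentiability can be achieved.

**Converse ISS Lyapunov theory.** For ordinary differential equations, ISS is equivalent to the existence of a smooth ISS Lyapunov function [SoW95]. The proof rests on the finite-dimensional smoothing procedure of [LSW96]. For semilinear equations in Banach spaces with distributed inputs, [MiW18] provides a Lipschitz ISS Lyapunov function.

The closest work is that of Bachmann and Mironchenko [BM26]. Their Theorem 4.4 gives an ISS Lyapunov function, Lipschitz on bounded sets, for abstract systems whose flow is Lipschitz with respect to trajectory-dominated inputs. They verify this hypothesis for linear systems with $\infty$-admissible input operators and for semilinear equations with distributed inputs. They note in Remark 6.3 that their method does not give smoothness.

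**Contribution.** *For both of these system classes, in separable state spaces, we determine exactly when the Lipschitz function of [BM26] can be replaced by a $C^1$ function.* The result, Theorem 4.1, also covers nonlinear boundary control systems that satisfy Assumptions 2.1 and 2.2. A $C^1$ ISS Lyapunov function exists if and only if the system is ISS and

$$
X^*\text{ is separable and the adjoint semigroup is strongly continuous.}\tag{A}
$$

If (A) fails, no ISS Lyapunov function is Fréchet differentiable everywhere. No uniform convexity or smoothness of $X$, and no compactness of the semigroup or of the input set, is assumed.

We work with evolution equations because the abstract hypotheses of [BM26] do not imply differentiability even in the plane (Example 2.6).

The main tool is developed in Section 3. We regard a Lipschitz function as an order-preserving function of the values of linear functionals, and smooth it using only order-preserving operations. Such operations respect Lyapunov inequalities, even when the generator and the input operator are unbounded. Section 4 proves the main theorem, and Sections 5 and 6 apply it to linear and semilinear systems.

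**Notation.** All spaces are real. We write $\overline B_r$ for the closed ball of radius $r$ about zero in $X$, and $\sigma_C(p)=\sup_{x\in C}\langle p,x\rangle$ for the support function of $C\subset X$. The class $C^1$ consists of the Fréchet differentiable functions with norm continuous derivative. The comparison classes $\mathcal P,\mathcal K_\infty,\mathcal{KL}$ are as in [Mir23]. The concatenation $v\diamond_s w$ equals $v$ on $[0,s)$ and $w(\cdot-s)$ afterwards.

## 2. Evolution equations with admissible input operators

Let $X\ne\{0\}$, $E$ and $U$ be Banach spaces, and let $A$ generate a strongly continuous semigroup $T$ on $X$. After an equivalent renorming, which affects none of our statements, $\|T(t)\|\le e^{\omega t}$ for some $\omega\ge0$. We consider

$$
\Sigma:\quad \dot x=Ax+Bg(x,u),\qquad u\in\mathcal U:=L^\infty(\mathbb R_+,U).
$$

Here $B\in L(E,X_{-1})$, where $X_{-1}$ is the extrapolation space of $A$. We assume that $B$ is $\infty$-admissible, that is,

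$$
\Phi_tw:=\int_0^tT_{-1}(t-s)Bw(s)\,ds
$$

defines bounded operators $\Phi_t:L^\infty(\mathbb R_+,E)\to X$. They satisfy

$$
\Phi_{s+t}(v\diamond_sw)=T(t)\Phi_sv+\Phi_tw,\tag{1}
$$

and $\kappa(t):=\|\Phi_t\|$ is nondecreasing. By [APS26, Corollary 1.2 and Remark 2.2(b)], $\infty$-admissibility implies that each map $t\mapsto\Phi_tw$ is continuous and that $\kappa(t)\to0$ as $t\to0$.

**Assumption 2.1.** The map $g:X\times U\to E$ is continuous and bounded on bounded sets. On each bounded set it is Lipschitz in $x$, uniformly in $u$.

Since $\kappa(t)\to0$, the contraction principle gives a unique maximal continuous solution $\phi(\cdot,x,u)$ of

$$
\phi(t,x,u)=T(t)x+\Phi_t\,g(\phi(\cdot,x,u),u(\cdot)).
$$

The local existence time is uniform for bounded data. Hence $\Sigma$ is a continuous control system with the boundedness-implies-continuation property in the sense of [BM26].

**Assumption 2.2 (Relaxation).** For all $t,r>0$ and every continuous $y:[0,t]\to X$, the set $\{\Phi_t\,g(y(\cdot),u(\cdot)):\|u\|_{\mathcal U}\le r\}$ has convex closure.

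**Lemma 2.3.** *Under Assumption 2.1, each of the following implies Assumption 2.2:*

1. *$g(x,\cdot)$ is affine for every $x$.*
2. *$T_{-1}(t)B\in L(E,X)$ for all $t>0$. This holds if $B\in L(E,X)$ or if $T$ is analytic.*

*Proof.* In the first case the set itself is convex. In the second case we use the classical chattering argument. Let $w_i=g(y,u_i)$ for $i=1,2$. Let $e_n$ alternate between $1$ and $-1$ on intervals of length $t/(2n)$. Switching between $u_1$ and $u_2$ accordingly produces the point

$$
\tfrac12\Phi_t(w_1+w_2)+\tfrac12\Phi_t\big(e_n(w_1-w_2)\big).
$$

The contribution of $[t-\varepsilon,t]$ to the last term is at most $\kappa(\varepsilon)\|w_1-w_2\|_\infty$. On $[0,t-\varepsilon]$, the function $T_{-1}(t-\cdot)B(w_1-w_2)$ is Bochner integrable in $X$, so its integral against $e_n$ tends to zero. The closure is therefore midpoint convex, and hence convex. ∎

**Definition 2.4.** The system $\Sigma$ is *ISS* if all solutions are global and, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$,

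$$
\|\phi(t,x,u)\|\le\beta(\|x\|,t)+\gamma(\|u\|_{\mathcal U}),\qquad t\ge0,\ x\in X,\ u\in\mathcal U.
$$

**Definition 2.5.** A continuous $V:X\to\mathbb R_+$ is an *ISS Lyapunov function* if there are $\underline\alpha,\overline\alpha,\chi\in\mathcal K_\infty$ and $\psi\in\mathcal P$ such that $\underline\alpha(\|x\|)\le V(x)\le\overline\alpha(\|x\|)$ and

$$
V(x)\ge\chi(\|u\|_{\mathcal U})\ \Longrightarrow\ \dot V_u(x):=\limsup_{t\searrow0}\frac{V(\phi(t,x,u))-V(x)}t\le-\psi(V(x)).
$$

The existence of such a function implies ISS [DaM13, Theorem 1], [BM26, Theorem 2.12].

The Lie derivative $\dot V_u$ is subadditive in $V$. Moreover, if $\dot V_u(x)\le c$ and $\theta\in C^1(\mathbb R)$ is nondecreasing, then the Lie derivative of $\theta\circ V$ at $x$ is at most $c\,\theta'(V(x))$.

The next example explains why we do not work with abstract flows.

**Example 2.6.** Identify $\mathbb R^2$ with $\mathbb C$. Put $\Xi(x)=2+(x-2)e^{i\ln|x-2|}$ if $0<|x-2|\le1$, and $\Xi(x)=x$ otherwise. This map is bi-Lipschitz and fixes $0$. The flow $\phi(t,x,u)=\Xi(e^{-t}\Xi^{-1}(x))$ is ISS and globally Lipschitz in $x$, and it satisfies all hypotheses of [BM26, Theorem 4.4].

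For small $t>0$ we have $\phi(t,2,0)=2-se^{i\ln s}$ with $s=2(1-e^{-t})$. The difference quotients of this curve accumulate at every point of the circle of radius $2$. If $V$ is differentiable at $2$, then $\dot V_0(2)=2|\nabla V(2)|\ge0$. So no ISS Lyapunov function is differentiable at $2$.

## 3. Order-preserving differentiable approximation

Throughout this section we assume (A). Then $X$ is separable and $D(A^*)$ is norm dense in $X^*$. Fix a sequence $(q_m)\subset D(A^*)$ that is dense in $X^*$, and put

$$
\Gamma:=\{p\in D(A^*):\|p\|\le1\}.
$$

The set $\Gamma$ is dense in the dual unit ball.

### 3.1. A penalty that stabilizes maximizers

The following is a form of the classical Kadec–Klee renorming argument; see [DGZ93, Chapter II].

**Lemma 3.1.** *Let $K$ be a nonempty convex weak\* compact subset of a dual space. Let $\Lambda_k:K\to X^*$ be finitely or countably many bounded, affine, weak\* continuous maps. Choose $c_{km}>0$ such that*

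$$
\Pi(\mu):=\sum_{k,m}c_{km}\|\Lambda_k\mu-q_m\|^2
$$

*is bounded on $K$. If $F:K\to\mathbb R$ is concave and weak\* upper semicontinuous, then $F-\Pi$ has a maximizer $\mu$. Every maximizing sequence $(\mu_n)$ satisfies $\|\Lambda_k\mu_n-\Lambda_k\mu\|\to0$ for each $k$.*

*Proof.* The penalty $\Pi$ is weak\* lower semicontinuous, so a maximizer $\mu$ exists. Comparing $\mu$ with $(\mu_n+\mu)/2$ and using concavity of $F$ gives

$$
\Pi(\mu_n)+\Pi(\mu)-2\Pi\big(\tfrac{\mu_n+\mu}2\big)\to0.
$$

By the triangle inequality, the left-hand side is at least

$$
\tfrac12c_{km}\big(\|\Lambda_k\mu_n-q_m\|-\|\Lambda_k\mu-q_m\|\big)^2
$$

for all $k,m$. Hence $\limsup_n\|\Lambda_k\mu_n-\Lambda_k\mu\|\le2\|\Lambda_k\mu-q_m\|$. The right-hand side is arbitrarily small for suitable $m$. ∎

### 3.2. The approximation theorem

For a $1$-Lipschitz function $F:X\to\mathbb R$ and $v\in\ell^\infty(\Gamma)$, define

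$$
F[v]:=\sup_{y\in X}\inf_{p\in\Gamma}\big(F(y)-\langle p,y\rangle+v(p)\big).
$$

Max–min representations of this kind are familiar from Hamilton–Jacobi theory [Eva84]. We have $|F[v]-F(0)|\le\|v\|_\infty$ and

$$
F[v']-F[v]\le\sup_\Gamma(v'-v).\tag{2}
$$

Let $C\subset X$ be nonempty and bounded, with convex closure. The Hahn–Banach theorem gives $\inf_{p\in\Gamma}(\sigma_C(p)-\langle p,y\rangle)=-\operatorname{dist}(y,C)$. Therefore

$$
F[\sigma_C]=\sup_CF.\tag{3}
$$

Fix $\tau>0$ and let $Z=[0,\tau]\times X$.

**Definition 3.2.** A family $(b_i)_{i\in I}$ of real functions on $Z$ is *regular* if each $b_i(t,\cdot)$ is Fréchet differentiable and the maps $b:Z\to\ell^\infty(I)$ and $D_xb:Z\to\ell^\infty(I,X^*)$ are well defined and continuous.

**Theorem 3.3 (Order-preserving approximation).** *Assume (A). Let*

$$
a_p(t,x)=\langle p,T(t)x\rangle+b_p(t,x),\qquad p\in\Gamma,
$$

*where $(b_p)$ is regular. Let $(F_i)_{i\in I}$ be $1$-Lipschitz functions on $X$ with $\sup_i|F_i(0)|<\infty$. For every $\varepsilon>0$ there is a regular family $(S_i)_{i\in I}$ such that, for all $z,z'\in Z$ and $i,j\in I$,*

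- (a) $|S_i(z)-F_i[a(z)]|\le\varepsilon$;
- (b) $S_i(z')-S_i(z)\le\sup_{p\in\Gamma}(a_p(z')-a_p(z))$;
- (c) $|S_i(z)-S_j(z)|\le\sup_X|F_i-F_j|$.

*Proof.* Put $\delta=\varepsilon/4$, and let $(z_k)_{k\ge1}$ be dense in $Z$. Note that $a:Z\to\ell^\infty(\Gamma)$ is continuous.

*Step 1: A differentiable substitute for the supremum.* Let $K$ be the weak\* compact convex set of positive functionals $\mu$ on $\ell^\infty(\Gamma)$ with $\mu(1)=1$. For bounded $\zeta:\Gamma\to X^*$, define $\mu(\zeta)\in X^*$ by $\langle\mu(\zeta),y\rangle=\mu(\langle\zeta(\cdot),y\rangle)$. Then $\|\mu(\zeta)\|\le\|\zeta\|_\infty$.

Let $\zeta_0(p)=p$ and $\zeta_k=D_xb(z_k)$ for $k\ge1$. Take $\Pi$ as in Lemma 3.1, with $\Lambda_k\mu=\mu(\zeta_k)$ and weights so small that $\Pi\le\delta$. Set

$$
M(v):=\max_{\mu\in K}\big(\mu(v)-\Pi(\mu)\big).
$$

Then

$$
\sup v-\delta\le M(v)\le\sup v,\qquad M(v')-M(v)\le\sup(v'-v).\tag{4}
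$$

We claim that, for fixed $v$, the function $f(z)=M(a(z)-v)$ is regular. For each $z=(t,x)$, choose a maximizer $\mu_z$ and put

$$
\xi(z):=\mu_z(D_xa(z))=T^*(t)\mu_z(\zeta_0)+\mu_z(D_xb(z)).
$$

If $z'_n\to z$, then $(\mu_{z'_n})$ is a maximizing sequence for the problem at $z$. By Lemma 3.1, $\mu_{z'_n}(\zeta_k)\to\mu_z(\zeta_k)$ for every $k$. Moreover, $D_xb(z)$ is a uniform limit of functions $\zeta_k$, and $D_xb(z'_n)\to D_xb(z)$ uniformly. Since $T^*$ is strongly continuous, $\xi(z'_n)\to\xi(z)$. Thus $\xi$ is continuous.

For $z'=(t,x+y)$ we have

$$
\mu_z(a(z')-a(z))\le f(z')-f(z)\le\mu_{z'}(a(z')-a(z)).
$$

By regularity of $b$ and the mean value theorem, the two bounds equal $\langle\xi(z),y\rangle+o(\|y\|)$ and $\langle\xi(z'),y\rangle+o(\|y\|)$, respectively. Hence $D_xf=\xi$, which proves the claim. The same argument applies to $M(v-a(z))$.

*Step 2: Upper and lower functions.* Write $F$ for any one of the $F_i$, and put $v_k=a(z_k)$. Define

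$$
f_k^+=F[v_k]+M(a-v_k)-2\delta,\qquad f_k^-=F[v_k]-M(v_k-a)+2\delta.
$$

These functions are regular and satisfy (b). By (2) and (4),

$$
f_k^+\ge F[a]-3\delta,\qquad f_k^-\le F[a]+3\delta\qquad\text{on }Z.\tag{5}
$$

The open sets $O_k=\{z:\|a(z)-v_k\|_\infty<\delta\}$ cover $Z$, and

$$
f_k^->f_k^++2\delta\qquad\text{on }O_k.\tag{6}
$$

*Step 3: Alternating minima and maxima.* Let $\delta_k=2^{-k}\delta$. Choose a smooth convex even function $\varrho_k$ with $\varrho_k(s)=|s|$ for $|s|\ge\delta_k$, and put

$$
\max\nolimits_k(s,s')=\tfrac12\big(s+s'+\varrho_k(s-s')\big),\qquad
\min\nolimits_k(s,s')=\tfrac12\big(s+s'-\varrho_k(s-s')\big).
$$

These functions are nondecreasing in both arguments and commute with adding a constant to both. They differ from the exact maximum and minimum by at most $\delta_k/2$, and $\max_k\ge\max$. For $z\in Z$, define

$$
\Psi_k^z(s):=\min\nolimits_k\big(f_k^+(z),\max\nolimits_k(f_k^-(z),s)\big).
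$$

If $z\in O_k$, then (6) shows that $\Psi_k^z$ is constant, with value $f_k^+(z)$. Consequently,

$$
S(z):=\Psi_1^z\circ\cdots\circ\Psi_{n-1}^z\big(f_n^+(z)\big)\tag{7}
$$

has the same value for all $n$ such that $z\in O_1\cup\dots\cup O_n$.

On $O_n$, the function $S$ is a fixed smooth function of finitely many $f_k^\pm$, with bounded first and second derivatives. The choice of $F=F_i$ enters only through the additive constants $F_i[v_k]$. Hence the resulting family $(S_i)$ is regular.

Expression (7) is nondecreasing in the values $f_k^\pm(z)$ and commutes with adding a constant to all of them. Using the same $n$ at $z$ and $z'$ gives (b). The bound $|F_i[v_k]-F_j[v_k]|\le\sup_X|F_i-F_j|$ gives (c).

Finally, let $z\in O_n$. By (5) and (6), $|f_n^+(z)-F[a(z)]|\le3\delta$. By (5), for every $c\ge3\delta$, the map $\Psi_k^z$ sends points within distance $c$ of $F[a(z)]$ to points within distance $c+\delta_k$. Thus $|S(z)-F[a(z)]|\le4\delta$, which is (a). ∎

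**Remark 3.4.** The alternation in Step 3 is modelled on the classical proof that regular Lindelöf spaces are normal. Locally finite constructions are also standard in smooth approximation [HaJ14]. Property (b), which a partition of unity does not provide, is what we need for Lyapunov functions.

## 4. Differentiable converse ISS Lyapunov theorem

**Theorem 4.1 ($C^1$ ISS Lyapunov characterization).** *Let $X$ be separable, let $B$ be $\infty$-admissible, and let Assumptions 2.1 and 2.2 hold. The following statements are equivalent:*

- (i) *$\Sigma$ has an ISS Lyapunov function of class $C^1$ that is Lipschitz on bounded sets and has decay rate $\psi=\mathrm{id}$.*
- (ii) *$\Sigma$ has an ISS Lyapunov function that is Fréchet differentiable at every point.*
- (iii) *$\Sigma$ is ISS, $X^*$ is separable, and $T^*$ is strongly continuous.*

*Proof.* Clearly (i) implies (ii), and Lemma 4.2 shows that (ii) implies (iii). For the remaining implication we combine three results proved below.

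Assume (iii). By Sontag's $\mathcal{KL}$-lemma [Son98, Proposition 7], there are $\alpha,\widetilde\alpha\in\mathcal K_\infty$ with

$$
\alpha(2\beta(s,t))\le e^{-t}\widetilde\alpha(s).
$$

Decreasing $\alpha$, we may take it to be Lipschitz [Mir23, Lemma A.18]. Let $P,\alpha_1,\alpha_P,\nu$ be given by Lemma 4.3, and put $h=\alpha\nu$. Then

$$
\int_0^\infty h(2\beta(s,t))\,dt\le\alpha_3(s):=\widetilde\alpha(s)\,\nu(2\beta(s,0)).\tag{8}
$$

For $0<\rho<R$, take $Q$ from Proposition 4.4 with $\varepsilon=h(\rho)/4$. The function $J=P+Q$ satisfies the hypotheses of Lemma 4.5 with

$$
\alpha_2=\alpha_P+\alpha_3+h,\qquad c=h(\rho)/4,\qquad \eta(\rho)=\min\{\rho,\gamma^{-1}(\rho/8)\}.
$$

That lemma gives (i). ∎

Adding a coercive function to a non-coercive one is also the device used for quadratic functions in the proof of [MiS26, Theorem 1].

The rest of this section uses the hypotheses of Theorem 4.1.

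### 4.1. Necessity

**Lemma 4.2.** *Statement (ii) implies (iii), even without Assumption 2.2.*

*Proof.* The direct Lyapunov theorem gives ISS. Since $\dot V_0\le0$ and trajectories are continuous, $V$ is nonincreasing along trajectories with zero input.

Fix $x\in X$, put $p=DV(x)$, and let $\varepsilon>0$. Choose $s\in(0,1]$ such that

$$
|V(x+y)-V(x)-\langle p,y\rangle|\le\varepsilon\|y\|\qquad\text{for }\|y\|\le3s.
$$

The zero-input trajectories starting in $x+\overline B_1$ are uniformly bounded. Hence, for some $G$ and all $\|y\|=s$,

$$
\|\phi(t,x+y,0)-x-T(t)y\|\le e(t):=\|T(t)x-x\|+G\kappa(t).
$$

For small $t$ we have $e(t)\le s$ and $\|T(t)\|\le2$. The inequality $V(\phi(t,x+y,0))\le V(x+y)$ then yields

$$
\langle p,T(t)y-y\rangle\le4\varepsilon s+\|p\|e(t).
$$

Taking the supremum over $y$ gives $\limsup_{t\to0}\|T^*(t)p-p\|\le4\varepsilon$. Thus the range of $DV$ lies in the closed subspace on which $T^*$ is strongly continuous.

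Now let $q\in X^*$ with $\|q\|<\underline\alpha(1)$. On $\overline B_1$, the function $V-q$ is bounded below. It vanishes at $0$ and is positive on the unit sphere. Ekeland's variational principle [Eke74] gives interior points at which $\|DV-q\|$ is arbitrarily small. The closed subspace above therefore contains a ball, so it equals $X^*$.

Finally, composing $V$ with a smooth cutoff gives a nonzero Fréchet differentiable function with bounded support. A separable space carrying such a function has separable dual [DGZ93, Section II.5]. ∎

### 4.2. A coercive function with bounded growth

**Lemma 4.3.** *Assume (A), and let $\alpha\in\mathcal K_\infty$. There are a function $P\in C^1(X)$ that is Lipschitz on bounded sets, functions $\alpha_1,\alpha_P\in\mathcal K_\infty$, and a nondecreasing locally Lipschitz $\nu:\mathbb R_+\to[1,\infty)$ such that $\alpha_1(\|x\|)\le P(x)\le\alpha_P(\|x\|)$ and*

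$$
\dot P_u(x)\le\tfrac12\alpha(\|x\|)\nu(\|x\|)\qquad\text{whenever }x\ne0\text{ and }\|u\|_{\mathcal U}\le\|x\|.
$$

*Proof.* *Step 1: A differentiable substitute for the norm.* Fix $G,\varepsilon>0$. Choose $t_0>0$ with $2G\kappa(t_0)\le\varepsilon$, and then $\omega_1>\omega$ with $e^{(\omega-\omega_1)t_0}\le1/2$. Let

$$
\Omega:=\{\Phi_sv:\ s\ge0,\ \|v(s')\|\le Ge^{-\omega_1(s-s')}\text{ for a.e. }s'\in[0,s]\}.
$$

Splitting $[0,s]$ from the right into intervals of length $t_0$ shows that $0\in\Omega\subset\overline B_\varepsilon$. By (1),

$$
e^{-\omega_1t}(T(t)\Omega+\Phi_tw)\subset\Omega\qquad\text{if }\|w\|_\infty\le G.\tag{9}
$$

Choose $c_m>0$ with $\sum_mc_m(1+\|q_m\|+\|A^*q_m\|)^2\le\varepsilon$. Put

$$
\Pi(p)=\sum_mc_m\|p-q_m\|^2,\qquad
N(x)=\max_{\|p\|\le1}\big(\langle p,x\rangle-\sigma_\Omega(p)-\Pi(p)\big).
$$

The function $N$ is convex and $1$-Lipschitz, and $\|x\|-2\varepsilon\le N(x)\le\|x\|$. The maximizer is a subgradient of $N$, and it depends continuously on $x$ by Lemma 3.1. Hence $N\in C^1(X)$.

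Let $x'=T(t)x+\Phi_tw$ with $\|w\|_\infty\le G$ and $t\le1$. Let $p$ be the maximizer for $x'$, and put $p'=e^{-\omega_1t}T^*(t)p$. Then $\|p'\|\le1$, and (9) gives

$$
\langle p',x\rangle-\sigma_\Omega(p')\ge e^{-\omega_1t}\langle p,x'\rangle-\sigma_\Omega(p).
$$

Also $\|p'-q_m\|\le\|p-q_m\|+t\|(A^*-\omega_1)q_m\|$. Thus $\Pi(p')\le\Pi(p)+Ct$, with $C$ independent of $p$ and $t$. Using $p'$ as a competitor for $N(x)$, we obtain

$$
N(x')\le N(x)+t(\omega_1\|x'\|+C).\tag{10}
$$

*Step 2: Summation over scales.* For $j\in\mathbb Z$, apply Step 1 with $\varepsilon=2^{j-4}$ and with $G$ a bound for $\|g(x,u)\|$ on $\|x\|\le2^{j+1}$, $\|u\|\le2^j$. Compose $N$ with a smooth nondecreasing function that is $0$ up to $2^{j-1}$ and $1$ from $\frac78 2^j$ on.

This gives a Lipschitz function $P_j\in C^1(X,[0,1])$ that is $0$ for $\|x\|\le2^{j-1}$ and $1$ for $\|x\|\ge2^j$. By (10), its Lie derivative is bounded above by a constant $C_j\ge0$ for $\|u\|_{\mathcal U}\le2^j$.

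Let $\lambda_j=1$ for $j\ge0$. For $j<0$, choose $\lambda_j>0$ with

$$
\lambda_j(1+\operatorname{Lip}P_j)\le2^j,\qquad \lambda_jC_j\le\alpha(2^{j-1})/4.
$$

Then $P=\sum_j\lambda_jP_j$ is of class $C^1$, is Lipschitz on bounded sets, and has the required $\mathcal K_\infty$ bounds. Near $x\ne0$, only the at most two terms with $2^{j-1}\le\|x\|\le2^j$ can be nonconstant. So, for $\|u\|_{\mathcal U}\le\|x\|$, we have $\dot P_u(x)\le\alpha(\|x\|)/2$ if $\|x\|<1/2$, and $\dot P_u(x)$ is bounded above on bounded sets. This gives $\nu$. ∎

### 4.3. A differentiable function with prescribed dissipation

We first record a duality formula. Assume (A), and fix a real $\lambda$ in the resolvent set of $A$. For $p\in D(A^*)$, put

$$
k_p(s):=\big((\lambda-A_{-1})^{-1}B\big)^*T^*(s)(\lambda-A^*)p\in E^*.
$$

This function is norm continuous in $s$, and

$$
\langle p,\Phi_tw\rangle=\int_0^tk_p(t-s)w(s)\,ds.
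$$

Testing with step functions gives $\int_0^t\|k_p\|=\sup_{\|w\|_\infty\le1}\langle p,\Phi_tw\rangle$. Since $k_p(s+\cdot)=k_{T^*(s)p}$, it follows that

$$
\int_s^{s+t}\|k_p\|\le e^{\omega s}\kappa(t),\qquad p\in\Gamma.\tag{11}
$$

**Proposition 4.4.** *Assume (A), and let $\Sigma$ be ISS with $\beta,\gamma$. Let $h\in\mathcal K_\infty$ be locally Lipschitz with $\int_0^\infty h(2\beta(s,t))\,dt\le\alpha_3(s)$ for some $\alpha_3\in\mathcal K_\infty$. For all $0<\rho<R$ and $\varepsilon>0$, there is a Lipschitz function $Q\in C^1(X,\mathbb R_+)$ such that*

$$
\begin{aligned}
Q(x)&\le\alpha_3(\|x\|)+\varepsilon&&\text{if }\|x\|\le R,\\
\dot Q_u(x)&\le-h(\|x\|)+\varepsilon&&\text{if }\rho\le\|x\|\le R\text{ and }\gamma(\|u\|_{\mathcal U})\le\rho/8.
\end{aligned}
$$

*Proof.* It suffices to prove both estimates with $7\varepsilon$ in place of $\varepsilon$. Put $r=\gamma^{-1}(\rho/8)$. All inputs and input values $u$ below have norm at most $r$.

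*Step 1: The value function of a perturbed system.* Let $\pi$ be the radial retraction onto the ball of radius $\beta(R,0)+\rho$, and put $\hat g(x,u)=g(\pi(x),u)$. There are $G,L\ge1$ such that $\|\hat g\|\le G$ and $\hat g$ is $L$-Lipschitz in $x$ on all of $X$. Let $\hat\phi(t,x,u,d)$ be the globally defined flow of

$$
\dot x=Ax+B(\hat g(x,u)+d).
$$

By ISS, $\hat\phi(t,x,u,0)=\phi(t,x,u)$ for $\|x\|\le R$.

Choose $\Theta\ge1$ with $\beta(R,\Theta)\le\rho/8$. Iterating over intervals of a length $t_0$ with $L\kappa(t_0)\le1/2$, we find $C$ such that

$$
\|\hat\phi(t,x,u,d)-\hat\phi(t,x',u,d')\|\le C(\|x-x'\|+\|d-d'\|_\infty),\qquad t\le\Theta+1.
$$

Fix $\delta\in(0,1]$ with $C\delta\le\rho/8$. For $\|x\|\le R$, $\|d\|_\infty\le\delta$ and $t\le\Theta+1$, we then have

$$
\|\hat\phi(t,x,u,d)\|\le\beta(\|x\|,t)+\rho/4.\tag{12}
$$

Choose a bounded Lipschitz function $c$ with $0\le c(x)\le h(\|x\|)$ that vanishes on $\overline B_{\rho/2}$ and equals $h(\|x\|)$ for $\rho\le\|x\|\le R$. Define

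$$
W(x):=\sup_{u,\ \|d\|_\infty\le\delta}\int_0^\Theta c(\hat\phi(t,x,u,d))\,dt.
$$

Let $\ell>0$ be a common Lipschitz constant of $c$ and $W$.

If the integrand is positive and $\|x\|\le R$, then (12) gives $\|\hat\phi\|\le2\beta(\|x\|,t)$. Hence $0\le W(x)\le\alpha_3(\|x\|)$ on $\overline B_R$. By (12), the integrand also vanishes on $[\Theta,\Theta+1]$. Concatenating inputs, we obtain

$$
W(\hat\phi(t,x,u,d))\le W(x)-\int_0^tc(\hat\phi(s,x,u,d))\,ds\tag{13}
$$

for $\|x\|\le R$, $\|d\|_\infty\le\delta$ and $t\le1$.

Now choose $\tau\in(0,1]$ so small that

$$
L(G+1)\kappa(\tau)\le\delta/4,\qquad \ell(G+1)\kappa(\tau)\le\varepsilon,\qquad \tau\sup c\le\varepsilon.\tag{14}
$$

Call a function $Y$ on $Z=[0,\tau]\times X$ *monotone* if

$$
Y(t-s,\hat\phi(s,x,u,0))\le Y(t,x)\qquad\text{for all }0\le s\le t\le\tau,\ x,\ u.
$$

By property (b) in Theorem 3.3, the functions $S_i$ are monotone whenever all $a_p$ are. They also inherit any common Lipschitz constant in $x$ of the $a_p$.

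*Step 2: Approximation of the Hamiltonian.* The set $C(t,x)=\{T(t)x+\Phi_tw:\|w\|_\infty\le G\}$ is convex and has support function

$$
a_p^0(t,x)=\langle p,T(t)x\rangle+G\int_0^t\|k_p\|,\qquad p\in\Gamma.
$$

The last term defines a regular family by (11). By (1), $C(t-s,\hat\phi(s,x,u,0))\subset C(t,x)$, so each $a_p^0$ is monotone.

For $k\in E^*$, let $H(y,k)=\sup_{\|u\|\le r}\langle k,\hat g(y,u)\rangle$. Apply Theorem 3.3 to $a^0$ and the functions $F_k=H(\cdot,k)/L$, $\|k\|\le1$, with accuracy $\delta/(8L)$. Put

$$
\widetilde H(t,x,k):=\|k\|\big(LS_{k/\|k\|}(t,x)+\delta/8\big),\qquad \widetilde H(t,x,0):=0.
$$

By (c), $\widetilde H$ is jointly continuous. It is monotone for each $k$, and it is $Le^{\omega\tau}\|k\|$-Lipschitz in $x$. The family $(\widetilde H(\cdot,\cdot,k))_{\|k\|=1}$ is regular. By (a), (3) and (14),

$$
H(T(t)x,k)\le\widetilde H(t,x,k)\le H(T(t)x,k)+\tfrac\delta2\|k\|.\tag{15}
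$$

A second application of Theorem 3.3 to $a^0$, now with $F=c/\ell$ and accuracy $\varepsilon/\ell$, gives a regular monotone function $\widetilde c$ that is Lipschitz in $x$ and satisfies

$$
\widetilde c\ge-\varepsilon,\qquad |\widetilde c(t,x)-c(T(t)x)|\le2\varepsilon.\tag{16}
$$

*Step 3: Monotone functions adapted to the nonlinearity.* For $p\in\Gamma$, set

$$
a_p(t,x):=\langle p,T(t)x\rangle+b_p(t,x),\qquad
b_p(t,x):=\int_0^t\widetilde H(t-s,x,k_p(s))\,ds.
$$

We check that $(b_p)$ is regular. Since $[0,\tau]$ is compact, $\widetilde H$ and $D_x\widetilde H$ are uniformly continuous in time at each fixed $x$. They are also continuous in $x$ uniformly in time. Both statements hold uniformly for $\|k\|=1$. By homogeneity in $k$ and (11), we may therefore differentiate under the integral, and $b_p$ and $D_xb_p$ are continuous uniformly in $p$. The change in the upper integration limit is also controlled by (11). Moreover, the $a_p$ have a common Lipschitz constant in $x$.

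To prove monotonicity, write $y(s)=\hat\phi(s,x,u,0)$. Then

$$
\begin{aligned}
a_p(t-s,y(s))={}&\langle p,T(t)x\rangle+\int_0^sk_p(t-s')\,\hat g(y(s'),u(s'))\,ds'\\
&+\int_s^t\widetilde H(s'-s,y(s),k_p(t-s'))\,ds'.
\end{aligned}
$$

By (15), the first integrand is at most $\widetilde H(0,y(s'),k_p(t-s'))$. Monotonicity of $\widetilde H$ now bounds both integrands by $\widetilde H(s',x,k_p(t-s'))$. Hence $a_p(t-s,y(s))\le a_p(t,x)$.

Next consider the set

$$
\mathcal R(t,x):=\big\{T(t)x+\Phi_t\big(\hat g(T(\cdot)x,u(\cdot))+d\big):\ \|u\|_{\mathcal U}\le r,\ \|d\|_\infty\le\delta/2\big\}.
$$

Its closure is convex by Assumption 2.2, applied to the curve $\pi(T(\cdot)x)$. Testing with step functions $u$ and $d$ gives

$$
\sigma_{\mathcal R(t,x)}(p)=\langle p,T(t)x\rangle+\int_0^t\Big(H(T(s)x,k_p(t-s))+\tfrac\delta2\|k_p(t-s)\|\Big)ds.
$$

By (15), therefore,

$$
a_p(t,x)\le\sigma_{\mathcal R(t,x)}(p).\tag{17}
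$$

Each point of $\mathcal R(t,x)$ is the endpoint of a curve

$$
z(s)=T(s)x+\Phi_s\big(\hat g(T(\cdot)x,u)+d\big),\qquad \|z(s)-T(s)x\|\le(G+1)\kappa(\tau).
$$

This curve equals $\hat\phi(\cdot,x,u,d')$ with $d'=d+\hat g(T(\cdot)x,u)-\hat g(z,u)$ on $[0,t]$. By (14), $\|d'\|_\infty\le\delta$. For $\|x\|\le R$, (13) and (14) thus give

$$
\sup_{\mathcal R(t,x)}W\le W(x),\qquad
\sup_{\mathcal R(\tau,x)}W\le W(x)-\int_0^\tau c(T(s)x)\,ds+\varepsilon\tau.\tag{18}
$$

*Step 4: Approximation of $W$ and averaging in time.* Apply Theorem 3.3 to $a$ and $F=W/\ell$ with accuracy $\varepsilon\tau/\ell$, and multiply the result by $\ell$. This gives a regular monotone function $Y$ that is Lipschitz in $x$. We have $a_p(0,x)=\langle p,x\rangle$ and $a_p(t,x)\ge\langle p,\hat\phi(t,x,0,0)\rangle$. Together with (2), (3) and (17), this yields

$$
Y(0,x)\ge W(x)-\varepsilon\tau,\qquad
-\varepsilon\tau\le Y(t,x)\le\sup_{\mathcal R(t,x)}W+\varepsilon\tau.\tag{19}
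$$

Define

$$
Q(x):=2\varepsilon+\frac1\tau\int_0^\tau\big(Y(t,x)+(\tau-t)\widetilde c(t,x)\big)\,dt.
$$

The function $Q$ is Lipschitz and of class $C^1$. By (14), (16), (18) and (19), $Q\ge0$ on $X$ and $Q(x)\le\alpha_3(\|x\|)+7\varepsilon$ on $\overline B_R$.

It remains to estimate the Lie derivative. Let $\|x\|\le R$ and $y(s)=\phi(s,x,u)$. For any continuous monotone $Y_1$ and any nonnegative weight $\vartheta\in C^1([0,\tau])$,

$$
\int_0^\tau\vartheta(t)Y_1(t,y(s))\,dt\le\int_s^\tau\vartheta(t-s)Y_1(t,x)\,dt+\int_{\tau-s}^\tau\vartheta(t)Y_1(t,y(s))\,dt.
$$

Hence the Lie derivative of $\int_0^\tau\vartheta(t)Y_1(t,\cdot)\,dt$ at $x$ is at most

$$
\vartheta(\tau)Y_1(\tau,x)-\vartheta(0)Y_1(0,x)-\int_0^\tau\vartheta'(t)Y_1(t,x)\,dt.
$$

Apply this to the two terms of $Q$. By (16), (18) and (19),

$$
\dot Q_u(x)\le\frac{Y(\tau,x)-Y(0,x)}\tau-\widetilde c(0,x)+\frac1\tau\int_0^\tau\widetilde c(t,x)\,dt\le-c(x)+7\varepsilon,
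$$

because the two averages of $c(T(\cdot)x)$ cancel. ∎

### 4.4. From shells to the whole space

**Lemma 4.5.** *Let $\Sigma$ be ISS, and let $\alpha_1,\alpha_2,\eta\in\mathcal K_\infty$ with $\alpha_1\le\alpha_2$. Suppose that for all $0<\rho<R$ there are $c>0$ and $J\in C^1(X)$, Lipschitz on bounded sets, such that*

$$
\begin{aligned}
J(x)&\ge\alpha_1(\|x\|)&&\text{for all }x,\\
J(x)&\le\alpha_2(\max\{\|x\|,\rho\})&&\text{if }\|x\|\le R,\\
\dot J_u(x)&\le-c&&\text{if }\rho\le\|x\|\le R\text{ and }\|u\|_{\mathcal U}\le\eta(\rho).
\end{aligned}
$$

*Then statement (i) of Theorem 4.1 holds.*

*Proof.* Let $\xi=\alpha_1^{-1}\circ(2\alpha_2)$, and define $\rho_j=\xi^j(1)$ for $j\in\mathbb Z$ by iteration. Since $\xi(s)>s$ for $s>0$, the radii $\rho_j$ increase from $0$ to $\infty$. With $s_j=\alpha_2(\rho_j)$, we have $\alpha_1(\rho_{j+1})=2s_j$.

Let $J_j,c_j$ correspond to $(\rho,R)=(\rho_{j-1},\rho_{j+2})$. Choose a nondecreasing $\theta_j\in C^1(\mathbb R,[0,1])$ that vanishes exactly on $(-\infty,s_{j-1}]$, equals $1$ on $[2s_{j+1},\infty)$, and satisfies $c_j\theta_j'\ge2\theta_j$ on $(-\infty,s_{j+1}]$. On the last interval, a small multiple of a high power of $(s-s_{j-1})_+$ will do.

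The Lipschitz $C^1$ functions $V_j=\theta_j\circ J_j$ have the following properties:

- $V_j(x)=0$ for $\|x\|\le\rho_{j-1}$, and $V_j(x)=1$ for $\|x\|\ge\rho_{j+2}$.
- $V_j(x)\ge e_j:=\theta_j(2s_{j-1})>0$ for $\|x\|\ge\rho_j$.
- If $\|u\|_{\mathcal U}\le\eta(\rho_{j-1})$, the Lie derivative of $V_j$ is nonpositive everywhere and is at most $-2V_j(x)$ for $\|x\|\le\rho_{j+1}$.

Choose $\lambda_j>0$ recursively in both directions so that $\lambda_{j-1}\le e_j\lambda_j/2$ for all $j$ and $\lambda_j\operatorname{Lip}V_j\le2^j$ for $j\le0$. Then $\sum_{i<j}\lambda_i\le e_j\lambda_j$, and $e_j\lambda_j\to\infty$ as $j\to\infty$.

The function $V=\sum_j\lambda_jV_j$ is of class $C^1$ and Lipschitz on bounded sets. It satisfies $V(0)=0$ and $V(x)\ge e_j\lambda_j$ for $\|x\|\ge\rho_j$. Hence it has bounds $\underline\alpha,\overline\alpha\in\mathcal K_\infty$.

Let $\rho_j\le\|x\|<\rho_{j+1}$. All terms other than those with indices $j-2,\dots,j+1$ are constant on a common neighbourhood of $x$. If $\|u\|_{\mathcal U}\le\eta(\rho_{j-3})$, then

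$$
\dot V_u(x)\le-2\sum_{i\ge j}\lambda_iV_i(x)\le-V(x).
$$

The condition on $u$ follows from $V(x)\ge\chi(\|u\|_{\mathcal U})$ with $\chi=\overline\alpha\circ\xi^4\circ\eta^{-1}$. For $x=0$, this premise forces $u=0$, and ISS gives $\phi(\cdot,0,0)=0$. ∎

## 5. Linear systems with unbounded input operators

Take $E=U$ and $g(x,u)=u$. Assumption 2.2 holds by Lemma 2.3. For $\infty$-admissible $B$, ISS is equivalent to exponential stability of $T$ [JNPS18, Proposition 2.10]. We obtain the differentiable counterpart of [BM26, Theorem 5.1].

**Corollary 5.1.** *Let $X$ be separable and let $B$ be $\infty$-admissible. The system $\dot x=Ax+Bu$ has a $C^1$ ISS Lyapunov function if and only if $T$ is exponentially stable and (A) holds.*

In particular, the heat equation in $L^2(0,1)$ with Dirichlet boundary input has a coercive $C^1$ ISS Lyapunov function.

Neither half of (A) follows from the other. The semigroup $T(t)=e^{-t}I$ on $\ell^1$ has a strongly continuous adjoint, but the dual space is not separable. The next example shows that, on a fixed space with separable dual, the answer can depend on the semigroup.

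**Example 5.2.** Let $X=c_0$, with unit vectors $e_n$, and consider $\dot x=Ax+u$.

If $T(t)e_n=e^{-nt}e_n$, the adjoint semigroup on $\ell^1$ is strongly continuous. Hence a $C^1$ ISS Lyapunov function exists.

Now take the summing basis $s_n=e_1+\dots+e_n$, whose basis projections satisfy $\|\pi_n\|\le2$. For $t>0$, put

$$
T(t)=\sum_{n\ge1}\big(e^{-nt}-e^{-(n+1)t}\big)\pi_n.
$$

Then $T(t)s_n=e^{-nt}s_n$ and $\|T(t)\|\le2e^{-t}$. So $T$ is a strongly continuous semigroup and the system is ISS. However, the first coordinate functional satisfies

$$
\|T^*(t)e_1^*-e_1^*\|\ge\sup_n(1-e^{-nt})=1,\qquad t>0.
$$

This system has an ISS Lyapunov function that is Lipschitz on bounded sets [BM26], but none that is Fréchet differentiable everywhere.

## 6. Semilinear evolution equations

If $X$ is separable and reflexive, then $X^*$ is separable and the adjoint of every strongly continuous semigroup is strongly continuous [EnN00, Section I.5]. Theorem 4.1 and Lemma 2.3 give the following result.

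**Corollary 6.1.** *Let $X$ be separable and reflexive, let $B$ be $\infty$-admissible, and let Assumption 2.1 hold. Suppose that $B$ is bounded, or $T$ is analytic, or $g$ is affine in $u$. Then $\Sigma$ is ISS if and only if it has a $C^1$ ISS Lyapunov function.*

The case $E=X$, $B=I$ contains the equations treated in [MiW18] and [BM26, Section 6]. In this case, for $x\in D(A)$ and a constant input $v\in U$, the trajectory has right derivative $Ax+g(x,v)$ at zero. The function from Theorem 4.1(i) therefore satisfies the gradient inequality known from finite dimensions:

$$
V(x)\ge\chi(\|v\|)\ \Longrightarrow\ \langle DV(x),Ax+g(x,v)\rangle\le-V(x).
$$

**Remark 6.2.** In this generality, continuity of $DV$ cannot be strengthened to uniform continuity on bounded sets. A cutoff of such a $V$ would be a nonzero uniformly Fréchet differentiable function with bounded support, which forces $X$ to be superreflexive [DGZ93, Section V.3]. Thus, on the reflexive space $(\bigoplus_n\ell_1^n)_{\ell^2}$, every ISS system in Corollary 6.1 has a $C^1$ ISS Lyapunov function, and none has one whose derivative is uniformly continuous on bounded sets.

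## 7. Discussion and conclusion

For evolution equations in separable spaces that satisfy Assumptions 2.1 and 2.2, the only obstruction to a $C^1$ converse ISS Lyapunov theorem is the failure of (A). This condition involves neither the nonlinearity nor the input operator. It holds in every separable reflexive space. It fails in $C([0,1])$ and $L^1(0,1)$, where no ISS Lyapunov function can be Fréchet differentiable everywhere.

Two questions remain open here. Our construction uses a countable cover, so it does not apply to nonseparable spaces. Also, Assumption 2.2 can fail for hyperbolic systems whose boundary terms are nonlinear in the input. For those systems (A) is still necessary by Lemma 4.2, but we have not proved that it is sufficient.
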